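# Proximal Causal Learning for Continuous Treatments without a Treatment Bridge

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust proximal estimators can recover a dose-response curve at the rate of ordinary nonparametric regression. Their guarantees require a treatment bridge function. However, this function solves an integral equation that may have no solution, and for a binary treatment its absence rules out regular root-$n$ estimation. We show that continuous treatments behave differently.

We measure how nearly the equation can be solved by an order $\gamma\in(0,1]$, where $\gamma=1$ means that a solution exists. For outcome bridges with $s$ derivatives in the dose, we determine the minimax integrated squared error for every $\gamma$, up to logarithmic factors. The exponent has four regimes. The regression rate $n^{-2s/(2s+1)}$ survives above an explicit threshold, which falls to $2s/(2s+1)$ for smooth kernels or smooth proxy noise. Conversely, order $2s/(2s+1)$ in $L^2$ is necessary even for a fixed, known design. One estimator attains all these rates without knowing $\gamma$, assuming positivity, or estimating a policy function.

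## 1 Introduction

Many causal questions concern an amount, such as a dose, a price or a level of exposure. In observational data, the amount received usually depends on unrecorded factors that also affect the outcome.

Proximal causal learning (PCL) corrects for these factors using a treatment proxy and an outcome proxy (Miao et al., 2018; Cui et al., 2024). An outcome bridge takes the place of the outcome regression, and a treatment bridge takes the place of the inverse propensity score. Wu et al. (2024) combined the two bridges with kernel smoothing. They obtained pointwise mean squared error $O(n^{-4/5})$ for a twice differentiable curve, as in a randomized trial.

However, the existence of a treatment bridge is a strong requirement. Suppose the treatment proxy is the confounder plus Gaussian noise. Then the inverse of the latent propensity score must be an entire function of the confounder. A threshold in the assignment rule violates this, and so does a subgroup that never receives some dose. It is therefore important to know how much of the treatment bridge is really needed, and what can be achieved with less.

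There are two difficulties. First, an approximate bridge trades bias against variance, and the usual analysis of kernel smoothing then loses a power of $n$. Second, the directions in which the proxies are weak can change with the dose, so the hard components of the curve depend on the unknown design.

We address both by learning which components are hard. Our estimator fits a moment equation, keeps the better determined half of the curve's coordinates, and passes the other half to a fresh sample. Each stage has fewer moments and hence less noise.

**Contributions.**

1. We determine the minimax rate for every order of approximate treatment bridge (Theorem 6.1). The lower bound holds within the latent causal model, even with strict positivity.
2. We give an estimator that adapts to this order, with an oracle inequality that involves no measure of ill-posedness and no product of nuisance rates (Theorem 4.1).
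3. We prove a necessary condition for the regression rate at each fixed design with a noisy outcome proxy (Theorem 6.3).
4. We solve a model with Gaussian proxy noise. The ratio of the two noise variances determines the exponent, and positivity is unnecessary (Theorem 7.1).

## 2 Background

**Proximal causal learning.** Miao et al. (2018) identified causal effects through the outcome bridge, and Cui et al. (2024) introduced the treatment bridge. For continuous treatments, Wu et al. (2024) assume bounded bridges and a product condition on their estimation errors. Bozkurt et al. (2025, 2026) develop doubly robust estimators that avoid density-ratio estimation. Ham et al. (2026) obtain debiased inference under positivity and product conditions. The guarantees of these doubly robust methods use an exact treatment bridge.

**Causal inference for continuous treatments.** Without hidden confounding, regression rates under overlap are studied by Kennedy et al. (2017), Bonvini and Kennedy (2022), and Kim and Wang (2026). For a scalar target, Mou et al. (2023) characterize the risk when overlap fails. Our target is a whole curve, observed through an unknown inverse problem.

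**Nuisance parameter estimation.** Severini and Tripathi (2012) showed that root-$n$ estimation of a functional of an instrumental regression requires a solution of the dual equation. In PCL that solution is the treatment bridge, and recent inference theory assumes it exists (Bennett et al., 2023; Graham and Rotnitzky, 2026). Slower rates for scalar functionals appear in Breunig and Johannes (2016).

We borrow several tools. Each stage of our estimator is a kernel moment fit as in Mastouri et al. (2021). We bound its error through balancing weights, as in Kallus et al. (2021) and Hirshberg and Wager (2021). Assumption 3.4 is an approximation condition of the kind used by Smale and Zhou (2003). Lemma 5.1 uses the piecewise polynomial method of Birman and Solomyak (1977). The halving schedule resembles that of Karnin et al. (2013), with subspaces in place of bandit arms. For a known operator, near-optimal linear recovery is treated by Juditsky and Nemirovski (2018).

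## 3 Proximal Causal Inference

**Problem setup.** We observe $n$ independent copies of $(A,Z,W,X,Y)$: the treatment, treatment proxy, outcome proxy, covariates and outcome. The confounder $U$ is unobserved. All spaces are standard Borel. Write $S=(A,Z,X)$, and call the law of $(U,X,A,Z,W)$ the *design*.

The target is $\beta(a)=\mathbb E[Y(a)]$ for $a\in[0,1]$. Functions of the dose are set to zero outside this interval. For a class $\mathcal P$ of laws, define
$$\mathfrak R_n(\mathcal P)=\inf_{\hat\beta}\sup_{P\in\mathcal P}\mathbb E\int_0^1\{\hat\beta(a)-\beta(a)\}^2\,da .$$
This is the integral form of the causal mean squared error used in the experiments of Wu et al. (2024).

Fix $M\ge1$ and an integer $s\ge1$, and put $\gamma_s=2s/(2s+1)$.

**Assumption 3.1 (Proximal structure).** We have $|Y|\le1$ and $W\perp(A,Z)\mid U,X$. With $\mu(a,U,X)=\mathbb E[Y(a)\mid U,X]$, we have $\mathbb E[Y\mid A,Z,U,X]=\mu(A,U,X)$. On $[0,1]$, the law of $A$ given $(U,X)$ has a density $\pi(a\mid u,x)\le M$.

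The identity for $\mu$ expresses consistency, latent ignorability and exclusion of $Z$. We assume no lower bound on $\pi$.

Let $\mathcal H$ and $\mathcal Q$ be separable reproducing kernel Hilbert spaces (RKHSs) of functions of $(w,x)$ and $(a,z,x)$, with measurable kernels bounded by one. Let $\mathcal H^s$ be the Sobolev space of maps $f:[0,1]\to\mathcal H$, with
$$\|f\|_s^2=\sum_{l=0}^s\int_0^1\|\partial_a^lf(a)\|_{\mathcal H}^2\,da .$$
In particular, $\|\cdot\|_0$ denotes the norm of $L^2([0,1];\mathcal H)$. Define
$$Kg=\mathbb E[g(W,X)\mid U,X],\qquad Tf=\mathbb E[f(A,W,X)\mid S],\qquad Rf(a)=\mathbb E f(a,W,X).$$

**Assumption 3.2 (Outcome bridge).** Some $h_0\in\mathcal H^s$ with $\|h_0\|_s\le1$ satisfies $\mu(a,\cdot)=Kh_0(a)$ for all $a\in[0,1]$.

It follows that $\beta=Rh_0$, and that $\mathbb E[Y-h_0(A,W,X)\mid S]=0$ when $A\in[0,1]$.

Write $\sigma_j(\cdot)$ for the $j$th largest singular value of an operator.

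**Assumption 3.3 (Capacity).** For some $\alpha\ge1/2$, the operator $K:\mathcal H\to L^2(P_{U,X})$ satisfies $\sigma_j(K)\le Mj^{-\alpha}$.

This always holds with $\alpha=1/2$. For a Sobolev space of order $t$ in $d$ variables with bounded density, it holds with $\alpha=t/d$. It holds for every $\alpha$, with suitable $M$, for a Gaussian kernel on a bounded domain or for the proxy noise of Section 7.

Let $p$ be the density of $A$. For a weight $q(S)$, define its *imbalance* $\rho_q(a)\in\mathcal H$ by
$$\begin{aligned}\langle\rho_q(a),g\rangle_{\mathcal H}&=\mathbb Eg(W,X)-p(a)\,\mathbb E[q(S)g(W,X)\mid A=a]\\&=\mathbb E\big[\{1-\pi(a\mid U,X)\,\mathbb E[q\mid A=a,U,X]\}\,Kg\big].\end{aligned}\tag{1}$$
A treatment bridge, which solves $\mathbb E[q\mid A,W,X]=1/p(A\mid W,X)$, has zero imbalance. In general, put
$$\Lambda_{\mathcal Q}(\lambda)=\min_{q\in\mathcal Q}\big\{\|\rho_q\|_0^2+\lambda\|q\|_{\mathcal Q}^2\big\}.$$

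**Assumption 3.4 (Approximate bridge of order $\gamma$).** For some $\gamma\in(0,1]$, we have $\Lambda_{\mathcal Q}(\lambda)\le M\lambda^\gamma$ for all $\lambda\in(0,1]$.

By weak compactness, order one means that some $q\in\mathcal Q$ with $\|q\|_{\mathcal Q}^2\le M$ has zero imbalance. A smaller order allows the weights to diverge as their imbalance vanishes. Let $\mathcal P(s,\alpha,\gamma,M)$ be the class of laws satisfying Assumptions 3.1–3.4.

Section 4 constructs the estimator, Section 5 bounds the effect of imbalance, and Section 6 gives the minimax results. All proofs are in the appendix.

## 4 Proximal Continuous Estimation

Define the bias operator $B_q:\mathcal H^s\to L^2[0,1]$ by $B_qf(a)=\langle\rho_q(a),f(a)\rangle_{\mathcal H}$. For $u\in L^2[0,1]$, equation (1) gives
$$\langle u,Rf\rangle=\mathbb E[u(A)q(S)f(A,W,X)]+\langle u,B_qf\rangle.\tag{2}$$
Thus weighting $Y$ by $q$ estimates $D$ coefficients of $\beta$ with total variance at most of order $D\|q\|_{\mathcal Q}^2/n$. The bias lies in the image of the unit ball under $B_q$. This ellipsoid has few long axes, and only those axes need large weights.

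### 4.1 The halving estimator

Let $N=\lceil n^{1/(2s+1)}\rceil$. Let $E_0$ be the space of piecewise polynomials of degree less than $s$ on $N$ equal cells. Put $D_0=sN$ and $D_{k+1}=\lfloor D_k/2\rfloor$.

For each $k$ with $D_k\ge1$, use a fresh fold of $n_k=\lfloor n/\{2(k+1)^2\}\rfloor$ observations, with empirical mean $\mathbb P_k$. Put $\lambda_k=D_k/n_k$. Stage $k$ receives a space $E_k$ of dimension $D_k$, with orthonormal basis $(u_d)$ and projection $\Pi_k$.

1. **Fit.** With $k_{\mathcal Q}$ the kernel of $\mathcal Q$, define the following elements of $\mathcal Q^{D_k}$:
$$\hat y=\big(\mathbb P_k[u_d(A)\,Y\,k_{\mathcal Q}(S,\cdot)]\big)_d,\qquad \hat Tf=\big(\mathbb P_k[u_d(A)f(A,W,X)k_{\mathcal Q}(S,\cdot)]\big)_d .$$
Let $\hat h_k$ minimize $\|\hat y-\hat Th\|^2+\lambda_k\|h\|_s^2$. Put $\hat R_kf(a)=\mathbb P_kf(a,W,X)$.

2. **Select.** Let $E_{k+1}$ be spanned by the leading $D_{k+1}$ eigenvectors of
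$$\hat C_k=\lambda_k\,\Pi_k\hat R_k(\hat T^*\hat T+\lambda_k)^{-1}\hat R_k^*\Pi_k ,$$
viewed as an operator on $E_k$.

The estimator is
$$\hat\beta=\sum_k(\Pi_k-\Pi_{k+1})\hat R_k\hat h_k.\tag{3}$$
It requires $O(\log n)$ kernel ridge fits and eigendecompositions. It uses $s$ and the two kernels, but not $\alpha$, $\gamma$ or $M$.

### 4.2 An oracle inequality

Put
$$\Psi(m)=\inf_{q\in\mathcal Q}\Big\{\sigma_m(B_q)^2+\frac mn\big(1+\|q\|_{\mathcal Q}^2\big)\Big\}.$$

**Theorem 4.1.** Under Assumptions 3.1 and 3.2, for $n\ge n_0(s)$,
$$\mathbb E\|\hat\beta-\beta\|_2^2\le C\Big\{N^{-2s}+\sum_{k:D_k\ge1}(k+1)^2\,\Psi(D_{k+1}+1)\Big\},$$
where $C$ depends only on $s$ and $M$.

**Remark 4.2.** The weight $q$ appears only in the analysis. Each stage benefits from a different weight, although none is estimated.

## 5 Nuisance Function Approximation

To use Theorem 4.1, we need the singular values of $B_q$. Put
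$$\kappa=\frac{2s-1}{2\alpha},$$
and let $q_\lambda$ attain $\Lambda_{\mathcal Q}(\lambda)$.

**Lemma 5.1.** Under Assumptions 3.1, 3.3 and 3.4, the following hold for all $m\ge1$ and $\lambda\in(0,1]$:

- (a) $\sigma_m(B_0)^2\le Cm^{-2s}$.
- (b) $\sigma_m(B_{q_\lambda})^2\le C\lambda^\gamma/m$.
- (c) If $\kappa<1$, then $\sigma_m(B_{q_\lambda})^2\le C\lambda^{\gamma-\kappa}m^{-2s}$.

The lemma requires no smoothness of $\rho_q$ in the dose. The leading singular functions of $B_q$ can therefore be rough, which is why the estimator learns its subspaces from the data.

## 6 Theoretical Results

Define
$$\bar\alpha=\max\Big\{\alpha,\frac{2s-1}{2\gamma}\Big\},\qquad \theta=\min\Big\{\frac{2s}{2s+1},\ \gamma,\ \frac{2\bar\alpha\gamma+1}{2\bar\alpha+2}\Big\},\qquad \gamma^\star=\min\Big\{1,\frac{2s+\kappa}{2s+1}\Big\}.$$

For the lower bound we omit $X$. We say that the kernels are of *Sobolev type* if, for some probability measures $\nu$ and $\nu'$:

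- $\mathcal H$ has an orthogonal basis $g_0=1,g_1,\dots$ that is uniformly bounded and orthonormal in $L^2(\nu)$, with $\|g_j\|_{\mathcal H}\asymp(1+j)^\alpha$.
- $\mathcal Q$ contains functions $\zeta_0=1,\zeta_1,\dots$ of $z$ alone that are uniformly bounded and orthonormal in $L^2(\nu')$, with $\|\zeta_j\|_{\mathcal Q}$ growing at most polynomially.

For example, $\mathcal H$ may be the Sobolev space of order $\alpha d>d/2$ on the $d$-torus, and $\mathcal Q$ any Sobolev RKHS on a cube.

**Theorem 6.1 (Minimax rate).** For all sufficiently large $n$:

(a) For any kernels, the estimator (3) satisfies
$$\sup_{\mathcal P(s,\alpha,\gamma,M)}\mathbb E\|\hat\beta-\beta\|_2^2\le Cn^{-\theta}(\log n)^3 .$$
If $\gamma>\gamma^\star$ or $\gamma=1$, the bound is $Cn^{-2s/(2s+1)}$, with no logarithm.

(b) For kernels of Sobolev type and sufficiently large $M$,
$$\mathfrak R_n\big(\mathcal P(s,\alpha,\gamma,M)\big)\ge c\,n^{-\theta}(\log n)^{-C}.$$
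This remains true if $1/2\le\pi\le3/2$ and the design is revealed to the estimator.

The exponent has four regimes, some of which may be empty:

| Order of the approximate bridge | Exponent $\theta$ |
|---|---|
| $\gamma\le1/2$ | $\gamma$ |
| $1/2\le\gamma\le\min(\kappa,1)$ | $2s\gamma/(2s+2\gamma-1)$ |
| $\max(1/2,\kappa)\le\gamma\le\gamma^\star$ | $(2\alpha\gamma+1)/(2\alpha+2)$ |
| $\gamma\ge\gamma^\star$ | $2s/(2s+1)$ |

Hence the regression exponent is attainable exactly when $\gamma\ge\gamma^\star$. For $s=2$, the threshold is $\min\{1,\frac45+\frac3{10\alpha}\}$. If Assumption 3.3 holds for every $\alpha$, any order above $4/5$ gives risk $O(n^{-4/5})$.

**Remark 6.2.** Smoothing one regularized weight with bandwidth $b$ suggests the bound $b^{2s}+\lambda^\gamma+\lambda^{\gamma-1}/(nb)$. Its best exponent is $2s\gamma/(2s+\gamma)$, which is smaller than $\theta$ for every $\gamma<1$.

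The two middle regimes arise because the imbalance can change direction rapidly with the dose. Indeed, suppose Assumption 3.4 holds with $\|\rho_q\|_s$ in place of $\|\rho_q\|_0$. By Leibniz's rule, $B_{q_\lambda}$ then maps into $H^s[0,1]$ with norm $O(\lambda^{\gamma/2})$. So Lemma 5.1(c) holds with $\kappa=0$, and the same estimator attains the exponent $\min(\gamma,\gamma_s)$.

Theorem 6.1(b) concerns the worst design. The next result applies to individual designs. Let $\mathcal P_{\mathsf D}$ consist of all laws with design $\mathsf D$ that satisfy Assumptions 3.1 and 3.2. Define
$$\Lambda_2(\lambda)=\min_{q\in L^2(P_S)}\big\{\|\rho_q\|_0^2+\lambda\,\mathbb Eq^2\big\}\le\Lambda_{\mathcal Q}(\lambda).$$

**Theorem 6.3 (Necessity).** Let $\mathsf D$ be a design as in Assumption 3.1 such that, for some $c_0>0$,
$$P(W\in\cdot\mid U,X)\ge c_0\,P(W\in\cdot\mid X).\tag{4}$$
Then, with $c>0$ depending only on $s$ and $c_0$,
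$$\liminf_{n\to\infty}n^{\gamma_s}\,\mathfrak R_n(\mathcal P_{\mathsf D})\ge c\sup_{0<\lambda\le1}\lambda^{-\gamma_s}\Lambda_2(\lambda).$$

**Remark 6.4.** The regression rate therefore requires an approximate bridge of order $2s/(2s+1)$ in $L^2$. This is the continuous-treatment counterpart of the condition of Severini and Tripathi (2012), which corresponds to order one.

## 7 Gaussian Proxies

We now give a model in which the necessary and sufficient orders agree. Let $U$ be uniform on $\mathbb T=\mathbb R/2\pi\mathbb Z$, with no covariates. Let
$$W=U+N(0,v_W),\qquad Z=U+N(0,v_Z)\pmod{2\pi},$$
with $A,Z,W$ independent given $U$. Take $\mathcal H=H^1(\mathbb T)$ and $\mathcal Q=H^1([0,1];H^1(\mathbb T))$, scaled so that their kernels are bounded by one.

Assume that $\pi(a\mid u)$ and its first $s$ dose derivatives are bounded, and that $\inf_{[0,1]}p>0$. The policy may be discontinuous in $u$, and it may vanish on most of the circle.

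**Theorem 7.1.** In this model:

(a) If $v_W>2s\,v_Z$, then (3) has risk $O(n^{-2s/(2s+1)})$ uniformly over $\mathcal P_{\mathsf D}$.

(b) Suppose that, for a set of doses of positive measure, no entire function $g$ satisfies $\pi(a\mid\cdot)g=1$ almost everywhere. Then no treatment bridge exists, and
$$\limsup_{n\to\infty}\frac{\log\mathfrak R_n(\mathcal P_{\mathsf D})}{\log n}=-\min\Big\{\frac{2s}{2s+1},\ \frac{v_W}{v_W+v_Z}\Big\}.$$

For $s=2$, compare the noise standard deviation of $Z$ with half that of $W$. If it is smaller, the rate $n^{-4/5}$ holds for every policy. If it is larger, that rate is impossible for every policy in (b).

This does not mean that adding noise to $W$ helps. A noisier $W$ makes Assumption 3.2 a stronger restriction on $\mu$, and that restriction is what replaces positivity.

## 8 Conclusion

An exact treatment bridge is unnecessary for estimating a proximal dose-response curve at the regression rate. We determined the sharp order of approximation that replaces it, together with the minimax exponent below that order. A single estimator attains all of these exponents.

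**Limitations and future work.** The results concern integrated error and do not provide pointwise rates or confidence bands. The outcome bridge is still assumed to exist. The logarithmic factors for $\gamma\le\gamma^\star$, $\gamma<1$, are not determined. For an individual design, our necessary condition uses the $L^2$ norm of the weights and our sufficient condition uses their RKHS norm; the two orders can differ. The estimator has not been evaluated numerically.

## Appendix A. Preliminaries

Constants may change from line to line. Unless stated otherwise, they depend only on $s,\alpha,\gamma,M$ and, in lower bounds, the kernels.

### A.1 Elementary facts

**(F1)** We have $\sigma_m(B+B')\le\sigma_m(B)+\|B'\|$. If $\operatorname{rank}B'\le m/2$, then $\sigma_m(B)^2\le2\|B-B'\|_{\rm HS}^2/m$.

**(F2)** If $Bf(a)=\langle\ell(a),f\rangle$, then $\|B\|_{\rm HS}^2=\int\|\ell(a)\|^2da$.

**(F3)** For $f\in\mathcal H^s$, we have $\sup_a\|f(a)\|_{\mathcal H}\le\sqrt2\|f\|_s$. Let $P_Jf$ be its piecewise Taylor polynomial of degree $s-1$ on $J$ equal cells. Taylor's integral formula gives
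$$\sup_a\|f(a)-P_Jf(a)\|_{\mathcal H}\le J^{1/2-s}\|f\|_s,\qquad \|f-P_Jf\|_0\le J^{-s}\|f\|_s .$$
We set $P_0=0$.

**(F4)** For independent copies $\xi_i$ of a centered Hilbert-valued variable $\xi$, expanding the fourth power gives
$$\mathbb E\Big\|\frac1n\sum_i\xi_i\Big\|^4\le\frac{3(\mathbb E\|\xi\|^2)^2}{n^2}+\frac{\mathbb E\|\xi\|^4}{n^3}.$$

### A.2 Testing within the causal model

The next lemma is Assouad's argument. The outcome laws are chosen so that the data depend on the bridge $h$ only through $Th$.

**Lemma A.1.** Let $\mathsf D$ be as in Theorem 6.3. Suppose finitely many $h_j\in\mathcal H^s$ satisfy:

1. $\|\sum_j\omega_jh_j\|_s\le c_0/4$ for all signs $\omega_j$;
2. $n\,\mathbb E(Th_j)^2\le c_0^2/16$ for every $j$;
3. the curves $Rh_j$ have disjoint supports.

Then $\mathfrak R_n(\mathcal P_{\mathsf D})\ge\frac14\sum_j\|Rh_j\|_2^2$.

*Proof.* Let $h=\sum_j\omega_jh_j$, so that $|h|\le c_0/2$. Given $(U,X,A,Z,W)$, let $Y(a)\in\{-1,1\}$ have mean
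$$(Kh(a))(U,X)\,\frac{dP_{W\mid X}}{dP_{W\mid U,X}}(W).$$
By (4), the derivative is at most $1/c_0$, so this mean lies in $[-1/2,1/2]$. Integrating over $W$ gives $\mu(a,\cdot)=Kh(a)$. Hence the law belongs to $\mathcal P_{\mathsf D}$.

For bounded $\phi$, we have $\mathbb E[Y\phi(W)\mid S]=Th\int\phi\,dP_{W\mid X}$. Therefore
$$\mathbb E[Y\mid S,W]=Th\cdot\frac{dP_{W\mid X}}{dP_{W\mid S}}(W).$$
This derivative is also at most $1/c_0$, because $P_{W\mid S}$ is a mixture of the laws $P_{W\mid u,X}$.

Two sign variables with means $t,t'\in[-1/2,1/2]$ have Kullback–Leibler divergence at most $\frac43(t-t')^2$. Flipping one $\omega_j$ thus gives sample divergence at most $1/3$, and total variation below $1/2$.

Under uniform signs, every test of $\omega_j$ therefore errs with probability at least $1/4$. Apply this to the test that selects whichever of $\pm Rh_j$ is closer to the estimate on the support of $Rh_j$. Each error costs at least $\|Rh_j\|_2^2$ there. Summing over $j$ proves the claim. ∎

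Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$ and $\int\psi=0$. Given $m$, put $\psi_j(a)=\psi(ma-j)$ and $I_j=[j/m,(j+1)/m]$ for $0\le j<m$.

## Appendix B. Proofs and Derivations

### B.1 Proof of Theorem 4.1

The spaces $E_k\ominus E_{k+1}$ decompose $E_0$ orthogonally, and $\|\beta-\Pi_0\beta\|_2\le N^{-s}$ by (F3). It suffices to bound the error of each stage.

Condition on the earlier folds, and drop the index $k$ from $\lambda,D,\Pi,\hat R,\hat h$. Put $\Pi'=\Pi_{k+1}$ and $m=D_{k+1}+1$. Fix $q\in\mathcal Q$.

**Step 1: the ridge error.** Let $\Sigma=\lambda(\hat T^*\hat T+\lambda)^{-1}$. Then $\|\Sigma^{1/2}\|\le1$ and $\|\hat T\Sigma^{1/2}\|\le\sqrt\lambda$. Expand the quadratic objective around its minimizer and evaluate it at $h_0$. This gives
$$\|\Sigma^{-1/2}(\hat h-h_0)\|_s^2=\|\hat h-h_0\|_s^2+\frac{\|\hat T(\hat h-h_0)\|^2}{\lambda}\le1+\frac{\|\hat y-\hat Th_0\|^2}{\lambda}=:\Xi^2 .$$

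Put $\Theta=\Pi\hat R\Sigma^{1/2}$, so that $\hat C_k=\Theta\Theta^*$. The selection step ensures $\|(\Pi-\Pi')\Theta\|=\sigma_m(\Theta)$. Hence
$$\|(\Pi-\Pi')(\hat R\hat h-\beta)\|_2\le\sigma_m(\Theta)\,\Xi+\|\hat R-R\|.\tag{5}$$

**Step 2: the singular value.** Define $V_qf=\sum_du_d\,(\mathbb E-\mathbb P_k)[u_dqf]$. By (2),
$$\Pi\hat Rf=\Pi B_qf+\Pi(\hat R-R)f+V_qf+\sum_du_d\,\mathbb P_k[u_dqf].$$
The last term has norm at most $\|q\|_{\mathcal Q}\|\hat Tf\|$. Composing with $\Sigma^{1/2}$ and using (F1) gives
$$\sigma_m(\Theta)\le\sigma_m(B_q)+\|\hat R-R\|+\|V_q\|+\sqrt\lambda\,\|q\|_{\mathcal Q}.\tag{6}$$

**Step 3: moments.** Let $e(a)=\sum_du_d(a)^2$. Then $\mathbb Ee(A)\le MD$. Since $E_k\subseteq E_0$, the Legendre basis of $E_0$ gives $e\le s^2N$.

Each of $\hat y-\hat Th_0$, $V_q$ and $\hat R-R$ is a centered sample mean in a Hilbert space, with the Hilbert–Schmidt norm for the last two. Before centering, their summands have squared norms at most
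$$Ce(A),\qquad 2\|q\|_{\mathcal Q}^2\,e(A),\qquad 2,$$
by (F2) and (F3). For large $n$, we have $N\le n_k$ at every stage. Thus (F4) gives
$$\mathbb E\Xi^4\le C,\qquad \mathbb E\|V_q\|^4\le C\lambda^2\|q\|_{\mathcal Q}^4,\qquad \mathbb E\|\hat R-R\|^4\le C\lambda^2 .$$

By (5), (6) and Cauchy–Schwarz, the expected squared error of the stage is at most
$$C\big\{\sigma_m(B_q)^2+\lambda(1+\|q\|_{\mathcal Q}^2)\big\}.$$
Finally, $\lambda\le C(k+1)^2m/n$. Minimize over $q$ and sum over $k$. ∎

### B.2 Proof of Lemma 5.1

For (a), note that $B_0=R$. By (F3), it is within $J^{-s}$ of $RP_J$, which has rank at most $sJ$. Take $J\asymp m$ with $sJ<m$; for $m\le s$, use $\|R\|\le1$.

For (b), (F2) gives $\|B_{q_\lambda}\|_{\rm HS}^2\le2M\lambda^\gamma$. Apply (F1) with $B'=0$.

For (c), write $q=q_\lambda$, so that $\|q\|_\infty^2\le M\lambda^{\gamma-1}$. The second line of (1) gives
$$|\langle\rho_q(a),g\rangle_{\mathcal H}|\le C\lambda^{(\gamma-1)/2}\|Kg\|_2.\tag{7}$$
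In particular, $\rho_q(a)\perp\ker K$.

Put $j_0=\lceil\lambda^{-1/(2\alpha)}\rceil$. Divide the right singular vectors of $K$ into blocks. Block $0$ contains the first $j_0$ vectors, and block $l\ge1$ contains those with indices in $(2^{l-1}j_0,2^lj_0]$. Let $\rho_l$ be the component of $\rho_q$ in block $l$. Then
$$\|\rho_l\|_0\le C\lambda^{\gamma/2}2^{-l\alpha}.$$
For $l=0$ this is Assumption 3.4. For $l\ge1$ it follows from (7) and Assumption 3.3.

Define
$$J_l=\Big\lfloor\frac{m}{4s(l+1)^22^lj_0}\Big\rfloor,\qquad B'f(a)=\sum_l\langle\rho_l(a),P_{J_l}f(a)\rangle_{\mathcal H}.$$
The rank of $B'$ is at most $\sum_lsJ_l2^lj_0\le m/2$. By (F3), including when $J_l=0$,
$$\sup_a\|f(a)-P_{J_l}f(a)\|_{\mathcal H}\le C\Big(\frac{(l+1)^22^lj_0}{m}\Big)^{s-1/2}\|f\|_s .$$
Consequently, (F2) gives
$$\|B_q-B'\|_{\rm HS}\le C\lambda^{\gamma/2}(j_0/m)^{s-1/2}\sum_{l\ge0}(l+1)^{2s-1}2^{-l(\alpha-s+1/2)}.$$
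The series converges because $\kappa<1$. Since $j_0^{2s-1}\le C\lambda^{-\kappa}$, (F1) proves (c). ∎

### B.3 Proof of Theorem 6.1

**Upper bound.** For $1\le m\le D_0$, Lemma 5.1 and $\|q_\lambda\|_{\mathcal Q}^2\le M\lambda^{\gamma-1}$ give
$$\Psi(m)\le Cm^{-2s},\tag{8}$$
$$\Psi(m)\le Cm^{2\gamma-1}n^{-\gamma},\tag{9}$$
$$\Psi(m)\le Cm^{-2s}(m/N)^{(2s+1)(\gamma-\kappa)/(1-\kappa)}\quad\text{if }\kappa<1.\tag{10}$$
These use, respectively, $q=0$, $\lambda=m^2/n$, and $\lambda=(m/D_0)^{(2s+1)/(1-\kappa)}$.

If $\gamma\le1/2$, then (9) is at most $Cn^{-\gamma}$. Otherwise, let $m_*=n^{1/(2\bar\alpha+2)}\le N$. There are three cases.

- If $m\le m_*$, then (9) is at most $Cm_*^{-(2\bar\alpha\gamma+1)}$.
- If $m\ge m_*$ and $\gamma\le\kappa$, then $2\bar\alpha\gamma+1=2s$, and (8) gives the same bound.
- If $m\ge m_*$ and $\gamma>\kappa$, then $\bar\alpha=\alpha$ and $\kappa<1$. The right side of (10) is a power of $m$. Its values at $m_*$ and $D_0$ have orders $m_*^{-(2\alpha\gamma+1)}$ and $N^{-2s}$.

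Thus $\Psi(m)\le Cn^{-\theta}$ throughout. There are $O(\log n)$ stages, so Theorem 4.1 gives the first claim.

If $\gamma>\gamma^\star$, then (10) gives $\Psi(m)\le CN^{-2s}(m/N)^c$ for some $c>0$. If $\gamma=1$, then (9) gives the same. Since $D_{k+1}+1\le D_k\le2^{-k}D_0$, the sum in Theorem 4.1 is at most $CN^{-2s}\sum_k(k+1)^22^{-kc}$. This proves (a).

**Lower bound.** We construct perturbations with components at many dose scales. Their effects on the moment equations cancel along a chain, and only the last link is visible.

**Step 1: parameters.** Let $m=2^L$ with $L\ge0$. Define
$$b_i=m^{-s}2^{i(s-\alpha-1/2)}\quad(0\le i\le L),$$
$$\delta=\min\{b_L,\sqrt{m/n}\},\qquad \eta=\min\{m^{-s},\,m^{-(1-\gamma)/2}\delta^\gamma\}.$$
Note that $b_0=m^{-s}$ and $b_L=m^{-\alpha-1/2}$. We have
$$\eta/b_i\le2^{i\alpha(1-\gamma)},\qquad m\eta^2\le(m\delta^2)^\gamma.\tag{11}$$
For the first inequality, $b_i2^{i\alpha(1-\gamma)}$ is geometric in $i$, and both endpoint values are at least $\eta$. The second is immediate.

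Let $\tau_i=b_i$ for $i<L$, and $\tau_L=\delta$. For $0\le i\le L$ and $0\le j<m$, put
$$G_{ij}=g_{\,3\cdot2^i+(j\bmod 3\cdot2^i)},\qquad F_{ij}=G_{ij}/b_i,\qquad F_{L+1,j}=0 .$$
Different levels $i$ use different basis functions.

Finally, let $\varepsilon=c_1(L+1)^{-C_1}$, with $c_1$ small and $C_1$ large, both independent of $m$ and $n$. In particular, we require $\varepsilon\sum_{l\le L+1}\|\zeta_l\|_{\mathcal Q}\le1$.

**Step 2: the design.** Define
$$\Delta(a,z,\cdot)=\varepsilon\sum_j\psi_j(a)\Big[\varepsilon\eta F_{0j}+\sum_{i=0}^L\tau_i\zeta_{i+1}(z)(F_{ij}-F_{i+1,j})\Big].$$
Consecutive $b_i$ have a constant ratio, so $|\Delta|\le C\varepsilon(L+1)\le1/4$.

Draw $U\sim\nu$. Given $U=u$, draw $(A,Z)$ with density $1+2\Delta(a,z,u)$ relative to $da\otimes\nu'$. This integrates to one because $\int\psi=0$. Independently, let $W=U$ with probability $1/2$, and otherwise draw $W$ from $\nu$.

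Then $1/2\le\pi\le3/2$, and (4) holds with $c_0=1/2$. Since $Kg=(g+\int g\,d\nu)/2$, Assumption 3.3 holds. Moreover, $(A,Z)$ has law $da\otimes\nu'$, and $W$ given $(A,Z)=(a,z)$ has density $1+\Delta(a,z,\cdot)$ relative to $\nu$.

**Step 3: the order of the bridge.** For $0\le i\le L+1$, put
$$q_i=1-\varepsilon\eta\sum_{l<i}\zeta_{l+1}/\tau_l .$$
Orthonormality and telescoping give
$$\langle\rho_{q_i}(a),g\rangle_{\mathcal H}=-\varepsilon^2\eta\sum_j\psi_j(a)\int F_{ij}\,g\,d\nu .$$
Thus $\rho_{q_{L+1}}=0$, and
$$\|\rho_{q_i}\|_0\le C\eta\,2^{-i\alpha}/b_i\quad(i\le L),\qquad \|q_i\|_{\mathcal Q}\le C+\max_{l<i}\eta/\tau_l .$$
Since $m\delta^2\le m^{-2\alpha}$, three ranges cover all $\lambda\in(0,1]$.

- If $\lambda\ge m^{-2\alpha}$, take the smallest $i$ with $2^{-2i\alpha}\le\lambda$. By (11), $\|\rho_{q_i}\|_0^2\le C\lambda^\gamma$ and $\|q_i\|_{\mathcal Q}^2\le C\lambda^{\gamma-1}$.
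- If $m\delta^2\le\lambda<m^{-2\alpha}$, use $q_L$. Monotonicity of $b_i$ gives $\|q_L\|_{\mathcal Q}\le C(1+\eta/b_L)$. The objective is at most $C(\lambda+m\eta^2)\le C\lambda^\gamma$.
- If $\lambda<m\delta^2$, use $q_{L+1}$. By (11), its squared norm is at most $C(1+\eta^2/\delta^2)\le C\lambda^{\gamma-1}$.

Hence Assumption 3.4 holds with a constant independent of $m$ and $n$.

**Step 4: the perturbations.** Choose $\chi\in C_c^\infty(-1,2)$ equal to one on $[0,1]$. Put
$$h_j(a,w)=\varepsilon\Big[\sum_{i=0}^Lb_i\,\chi\Big(\frac{ma-j}{2^i}\Big)G_{ij}(w)-\varepsilon^2\eta\,\psi_j(a)\Big].$$

At a given dose and level $i$, the active indices $j$ lie in an open interval of length $3\cdot2^i$. Their functions $G_{ij}$ are therefore distinct. For any signs, the contribution of level $i$ to $\|\sum_j\omega_jh_j\|_s^2$ is at most
$$C\varepsilon^2\,b_i^2\cdot2^i\cdot2^{2i\alpha}\cdot(m/2^i)^{2s}=C\varepsilon^2 .$$
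The part that is constant in $w$ contributes at most $C\varepsilon^2\eta^2m^{2s}\le C\varepsilon^2$. So condition 1 of Lemma A.1 holds.

The same distinctness shows that $\int h_j(a,\cdot)F_{ij'}\,d\nu=\varepsilon\mathbf 1\{j=j'\}$ for $a\in I_{j'}$ and $i\le L$. Integrating $h_j$ against $1+\Delta$, all terms cancel except the last link:
$$Th_j=\varepsilon^2\delta\,\psi_j(A)\zeta_{L+1}(Z),\qquad Rh_j=-\varepsilon^3\eta\,\psi_j .$$
Hence $n\mathbb E(Th_j)^2\le n\varepsilon^4\delta^2/m\le\varepsilon^4$. Lemma A.1 gives risk at least $c\,\varepsilon^6\eta^2$ for this known design.

**Step 5: choice of $m$.** Taking $m=1$ gives $\eta^2=n^{-\gamma}$.

Next take a power of two with $m\asymp n^{1/(2\bar\alpha+2)}$. Then $\delta\asymp m^{-\bar\alpha-1/2}$. Since $2\bar\alpha\gamma+1\ge2s$,
$$\eta^2\asymp m^{-(2\bar\alpha\gamma+1)}\asymp n^{-(2\bar\alpha\gamma+1)/(2\bar\alpha+2)}.$$

Finally, the design with $\Delta=0$ has the exact bridge $q=1$ and satisfies $\Lambda_2(1)>0$. Theorem 6.3, proved independently below, gives the lower bound $cn^{-\gamma_s}$. These three bounds prove (b). ∎

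### B.4 Proof of Theorem 6.3

Fix $\lambda$ with $\Lambda:=\Lambda_2(\lambda)>0$. View $T$ as a bounded operator from $L^2([0,1];\mathcal H)$ to $L^2(P_S)$. Let $r$ represent the functional $f\mapsto\int Rf$. Then $\rho_q=r-T^*q$.

At the minimizer $q$, the imbalance $\rho$ satisfies $T\rho=\lambda q$. Therefore
$$\int R\rho=\|\rho\|_0^2+\mathbb E(T\rho)^2/\lambda=\Lambda .$$
Normalizing $\rho$ and approximating it by smooth maps gives a smooth $f$ with
$$\|f\|_0^2+\mathbb E(Tf)^2/\lambda\le1,\qquad \int Rf\ge\sqrt\Lambda/2 .$$
This $f$ stays fixed as $n\to\infty$.

Let $m=\lceil(n\lambda)^{1/(2s+1)}\rceil$, and define
$$x_j=\Big(1+\frac m\lambda\,\mathbb E\big[\mathbf 1\{A\in I_j\}(Tf)^2\big]\Big)^{-1/2},\qquad h_j=c_1m^{-s}x_j\psi_jf .$$
Then $x_j\le1$ and $m^{-1}\sum_jx_j^{-2}\le2$. Leibniz's rule and the definition of $x_j$ give
$$\Big\|\sum_j\omega_jh_j\Big\|_s\le c_1\{\|\psi^{(s)}\|_\infty+o(1)\},\qquad n\mathbb E(Th_j)^2\le c_1^2n\lambda m^{-2s-1}\le c_1^2 .$$
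So Lemma A.1 applies for large $n$, with $c_1$ depending only on $s$ and $c_0$. By Cauchy–Schwarz,
$$\mathfrak R_n(\mathcal P_{\mathsf D})\ge\frac{c_1^2}{4m^{2s}}\sum_jx_j^2\|\psi_jRf\|_2^2\ge\frac{c_1^2}{8m^{2s}}\Big(\sum_j\int|\psi_j|\,Rf\Big)^2 .$$
The last sum converges to $\int|\psi|\cdot\int Rf$. Hence $\liminf_n n^{\gamma_s}\mathfrak R_n(\mathcal P_{\mathsf D})\ge c\lambda^{-\gamma_s}\Lambda$. Take the supremum over $\lambda$. ∎

### B.5 Proof of Theorem 7.1

Here constants may depend on the design, and integrals on $\mathbb T$ use normalized measure. Put $\gamma_0=v_W/(v_W+v_Z)$ and $\pi_a=\pi(a\mid\cdot)$.

The operator $K$ multiplies frequency $j$ by $e^{-v_Wj^2/2}$, so Assumption 3.3 holds for every $\alpha$. Define $K_Z$ in the same way using $v_Z$. Let $\mathcal T_k$ be the real trigonometric polynomials of degree at most $k$, where $k\ge1$.

**Step 1: approximate bridges.** We use the following inequality of Nazarov (1993). If $g$ has at most $d$ nonzero Fourier coefficients and $F\subseteq\mathbb T$ has positive measure, then
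$$\sup_{\mathbb T}|g|\le(C/|F|)^{d-1}\sup_F|g|,$$
with an absolute constant $C$.

The set where $\pi_a\ge\frac12\inf p$ has measure bounded below, uniformly in $a$. By Markov's inequality, $g^2\le C\int\pi_ag^2$ on at least half of this set. Hence
$$\int\pi_ag^2\ge e^{-Ck}\int g^2\qquad(g\in\mathcal T_k).\tag{12}$$

There is thus a unique $t_k(a)\in\mathcal T_k$ with $1-\pi_at_k(a)\perp\mathcal T_k$. Differentiating this linear system and using (12) gives $\|\partial_a^lt_k(a)\|_2\le e^{Ck}$ for $l\le s$.

Set $q_k=K_Z^{-1}t_k$. By (1), $\langle\rho_{q_k}(a),g\rangle_{\mathcal H}=\int(1-\pi_at_k(a))Kg$, and only frequencies above $k$ contribute. Therefore
$$\|q_k\|_{\mathcal Q}^2\le e^{Ck+v_Zk^2},\qquad \|\rho_{q_k}\|_0^2\le e^{Ck-v_Wk^2}.$$
Taking $k=\lceil\{\log(1/\lambda)/(v_W+v_Z)\}^{1/2}\rceil$ verifies Assumption 3.4 for every $\gamma<\gamma_0$.

Apply Theorem 6.1(a) with $\alpha$ large and $\gamma$ close to $\gamma_0$. This gives the upper bound in (b). It also gives (a), since $\gamma_0>\gamma_s$ exactly when $v_W>2sv_Z$.

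**Step 2: nonexistence.** By (1), a treatment bridge would satisfy $\pi_aK_Zq(a,\cdot)=1$ for almost every $a$. The function $K_Zq(a,\cdot)$ is entire, which contradicts the hypothesis of (b).

**Step 3: the lower bound.** Put $y_k=t_k-t_{k-1}$ for $k\ge2$. The defining equations give
$$\pi_ay_k(a)\perp\mathcal T_{k-1},\qquad d_k(a):=\int y_k(a)=\int\pi_a\,y_k(a)^2 .$$

We claim that $\|d_k\|_2>e^{-2k^{3/2}}$ for infinitely many $k$. Otherwise, $\sum_ke^{k^{3/2}}d_k(a)<\infty$ for almost every $a$. For such $a$, (12) gives $\|y_k(a)\|_2^2\le C_ae^{Ck-k^{3/2}}$. Then $t_k(a)$ converges uniformly on every horizontal strip to an entire function $g$ with $\pi_ag=1$. This contradicts the hypothesis.

For each $k$ in the claim, take
$$h=e^{-k^{3/2}-v_Wk^2/2}K^{-1}y_k,\qquad n=\lfloor e^{(v_W+v_Z)k^2}\rfloor .$$
Then $\|h\|_s\le e^{Ck-k^{3/2}}\to0$. Also,
$$Th(a,\cdot)=e^{-k^{3/2}-v_Wk^2/2}\,\frac{K_Z(\pi_ay_k(a))}{K_Z\pi_a}.$$
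The denominator is bounded below, and the numerator contains only frequencies of size at least $k$. Hence $n\mathbb E(Th)^2\le e^{Ck-2k^{3/2}}\to0$.

The wrapped Gaussian density is bounded below, so (4) holds. Lemma A.1, applied to the single function $h$, gives
$$\mathfrak R_n(\mathcal P_{\mathsf D})\ge\tfrac14e^{-6k^{3/2}-v_Wk^2}=n^{-\gamma_0-o(1)}$$
along this sequence of sample sizes. Theorem 6.3 also gives $\mathfrak R_n(\mathcal P_{\mathsf D})\ge cn^{-\gamma_s}$ for all large $n$. Together with Step 1, these bounds prove (b). ∎
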